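# Pricing Every Seed Set in Linear Threshold Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A social network provider that sells seed nodes would like the price of a seed set to tell an advertiser how much influence it buys. Existing price profiles pursue this goal on average over random seed sets. They give no guarantee for the set that an advertiser actually picks.

We obtain guarantees for all seed sets under the Linear Threshold model on arbitrary directed graphs with $n$ nodes. If the provider may choose the candidates, a simple admission rule gives additive prices that match the influence of every subset of candidates within a factor $1-\varepsilon$. For every $k$, the first $k$ candidates achieve an $\Omega(\varepsilon/\log(1/\varepsilon))$ fraction of the best influence of $k$ nodes. If all nodes must stay on sale, fewer than $2n$ nested bundles price every seed set within a factor $O(\log^{11}n)$, and the same bundles serve every target audience. Both constructions take randomized polynomial time. We also show that the retained fraction cannot exceed $O(\varepsilon)$ in general, that nested bundles must lose $\Omega(\log n/\log\log n)$, and that both results fail by polynomial factors under Independent Cascade.

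## 1. INTRODUCTION

In influencer marketing, the provider of an online social network knows the graph and the advertiser does not. The advertiser sees a list of candidates with prices and must decide from that list alone. Zhu, Tang and Tang [21] proposed that the price of any seed set $S$ should therefore reflect its influence spread $\sigma(S)$. They derived the additive prices that minimize the mean squared error over a uniformly random subset of the candidates.

Advertisers do not buy uniformly random subsets. They concentrate on a topic or a community, where the audiences of influencers overlap most. The guarantee they need is one for every seed set. We say that a pricing rule $\pi$ has *distortion* $\alpha$ on a candidate set $C$ if

$$\sigma(S)\le \pi(S)\le\alpha\,\sigma(S)\qquad\text{for all }S\subseteq C .$$

When $C$ contains all nodes, additive prices can have distortion at least $\sqrt n$, even after an arbitrary volume discount (Proposition 1). For lists of $O(n)$ numbers, the best upper bound we know in the literature is the $O(\sqrt n\log n)$ bound for general monotone submodular functions [9].

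This paper gives two ways around the barrier in the Linear Threshold (LT) model. Neither assumes symmetry, acyclicity or bounded degrees. Our contributions are as follows.

- **Additive prices on selected candidates (Theorem 1).** The provider can choose candidates and prices such that any purchase of total price $b$ has influence between $(1-\varepsilon)b$ and $b$. Knowing the graph then gives an advertiser almost no advantage in this market. For all $k$ simultaneously, the candidates retain an $\Omega(\varepsilon/\log(1/\varepsilon))$ fraction of the optimal influence of $k$ seeds.
- **Nested prices on all nodes (Theorem 2).** Every LT influence function is within a factor $O(\log^{11}n)$ of a function defined by a tree. The advertiser pays node prices, subject to caps on nested bundles. The tree depends only on the network. Changing the target audience changes only the prices and caps.
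- **Limits (Section 6).** The fraction in Theorem 1 is optimal up to the factor $\log(1/\varepsilon)$. No tree achieves distortion $o(\log n/\log\log n)$ on all LT networks. Under Independent Cascade (IC), both theorems fail by polynomial factors.

Section 2 discusses earlier work and Section 3 fixes the model. Section 4 treats additive prices and Section 5 treats nested prices. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. RELATED WORK

Kempe et al. [12] introduced the IC and LT models in the form used here. Reverse reachable sets [4] underlie fast seed selection, which now runs in almost linear time [20]. The pricing problem is due to Zhu et al. [21], whose formulation applies to both models and takes the candidate set as given.

Goemans et al. [9] approximate any monotone submodular function everywhere within $O(\sqrt n\log n)$. Devanur et al. [8] study approximation by simpler function classes. Coverage functions, which include influence functions, have accurate sketches of polynomial size [1], with nearly tight size bounds given in [5]. The sketches of Cohen et al. [6] answer each fixed query with high probability. Directed spectral sparsifiers [7] compress a Markov chain into a sparser one. None of these gives additive or nested prices with the guarantees above.

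The closest structural results are Räcke's trees for undirected cuts and flows [19] and Peres's comparison of Brownian hitting probabilities with percolation on a tree [18]. The walks that arise here need not be reversible and have no underlying geometry. They also stop at their first self-intersection, so their hitting probabilities are not those of the underlying Markov chain.

Several of our tools adapt known ideas. Lemma 1 is an approximate LT analogue of the Kozma–Nitzan inequality for undirected percolation [13], which was proved in 2026 (see [10]). Its proof uses the loop-erasure decomposition [14]. Lemma 2 follows the capacity method of Benjamini, Pemantle and Peres [3]. Algorithm 1 resembles greedy link scheduling in wireless networks [11]. Lemma 4 is a stopping-time form of the entropy method for random walks [2]. Lemma 5 is standard ball growing [15], applied at all scales at once as in [16].

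## 3. PRELIMINARIES

### 3.1 Influence Spread

An LT network has a node set $V$ with $n\ge3$ nodes and weights $w_{u,v}\ge0$ satisfying $\sum_u w_{u,v}\le1$. For running times, the weights are assumed rational. We use the live-edge form of the model [12]. Each node $v$ independently keeps at most one incoming edge, keeping $(u,v)$ with probability $w_{u,v}$. A seed set activates the nodes that it reaches through kept edges.

An *audience* is a probability distribution $\nu$ on $V$. Let $f(S)$ be the probability that $S$ activates a node drawn from $\nu$, and put $\sigma_\nu(S)=nf(S)$. The function $f$ is monotone and subadditive. The uniform audience gives the usual influence spread $\sigma$. We write $f(x)$ for $f(\{x\})$.

### 3.2 Reverse Walks

Define a Markov chain $X_0,X_1,\dots$ on $V\cup\{\partial\}$ by

$$P(v,u)=w_{u,v},\qquad P(v,\partial)=1-\sum_u w_{u,v},\qquad P(\partial,\partial)=1 .$$

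Let $\tau\le n+1$ be the first time at which the walk repeats a state. Then $R=\{X_s:s<\tau\}\cap V$ is distributed as the reverse reachable set of $X_0$. We say that the walk *hits* $A\subseteq V$ if $R\cap A\ne\emptyset$.

Let $h_A(x)$ be the probability that the walk from $x$ hits $A$, and write $h_y$ for $h_{\{y\}}$. Thus $f(A)=\sum_x\nu(x)h_A(x)$. Probabilities without a specified starting state refer to $X_0\sim\nu$.

We often use the following **restart property**. For a stopping time $T$, the sequence $X_T,X_{T+1},\dots$ is a fresh walk from $X_T$. If its first repeat comes after $\tau'$ steps, then $\tau\le T+\tau'$. In particular, the fresh walk hits every node that the original walk visits during $[T,\tau)$.

## 4. ADDITIVE PRICE PROFILES

In this section we show that a seed set which overlaps the audience of each node of $A$ has influence comparable to that of all of $A$. The admission rule follows from this fact.

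### 4.1 Audience Overlap

The three lemmas below hold for every audience. Put $K(\theta)=1+\frac2\theta\ln\frac2\theta$.

**Lemma 1.** *Let $A\subseteq V$ and $0<\theta\le1$. Let $B\subseteq V$ be a random set, independent of the walk, with $\mathbb E\,h_B(x)\ge\theta$ for all $x\in A$. Then $f(A)\le K(\theta)\,\mathbb E f(B)$.*

*Proof.* Fix $B$. Let $\Gamma$ be the set of self-avoiding paths $\gamma=(\gamma_0,\dots,\gamma_k)$ whose only node in $B$ is $\gamma_k$. Give $\gamma$ the weight $\omega(\gamma)=\nu(\gamma_0)\prod_iP(\gamma_i,\gamma_{i+1})$. These weights sum to $f(B)$.

For $i<k$, a *detour* at $\gamma_i$ is a closed walk of positive length from $\gamma_i$ that

- returns to $\gamma_i$ only at its end,
- avoids $B\cup\{\gamma_0,\dots,\gamma_{i-1}\}$, and
- has a self-avoiding initial segment ending in $A$.

Let $r_i(\gamma)$ be the sum, over these detours, of the product of their transition probabilities. Put $r(\gamma)=\sum_i r_i(\gamma)$.

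Insert any finite sequence of detours at each $\gamma_i$. The result is a trajectory stopped at its first visit to $B$. It determines the path and the detours, because $\gamma_{i+1}$ is the node following the last visit to $\gamma_i$. If at least one detour is inserted, the first one makes the trajectory reach $A$ before any repeat. These trajectories are thus disjoint events contained in the event of hitting $A$. Summing the geometric series and using $\prod_i(1-r_i)^{-1}\ge e^{r}$ gives

$$\sum_{\gamma\in\Gamma}\omega(\gamma)\bigl(e^{r(\gamma)}-1\bigr)\le f(A).\tag{1}$$

Next let $\mathcal E$ be the event that the walk hits $A$, first at time $T$, and the walk restarted at $T$ hits $B$. Averaged over $B$, this event has probability at least $\theta f(A)$.

On $\mathcal E$, let $T'$ be the time of the first visit to $B$. If $X_0,\dots,X_{T'}$ is self-avoiding, it belongs to $\Gamma$. Otherwise $T<T'$, and both $X_0,\dots,X_T$ and $X_T,\dots,X_{T'}$ are self-avoiding. Take the least $i$ such that $X_i=X_{i'}$ for some $i'\in(i,T']$. Then $i<T<i'$, and $i'$ is unique. The segment $X_i,\dots,X_{i'}$ is a detour, and deleting it leaves a path in $\Gamma$. Hence

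$$\Pr[\mathcal E]\le\sum_{\gamma\in\Gamma}\omega(\gamma)\bigl(1+r(\gamma)\bigr).\tag{2}$$

Average (1) and (2) over $B$, and let $F=\mathbb Ef(B)$. If $F=0$, then (2) gives $f(A)=0$. Otherwise put $z=f(A)/F$, and let $\bar r$ be the mean of $r$ under the joint weights on $(B,\gamma)$, normalized by $F$. Jensen's inequality and (1) give $\bar r\le\ln(1+z)$. By (2) and a tangent line to the logarithm,

$$\theta z\le1+\ln(1+z)\le\tfrac\theta2(1+z)+\ln\tfrac2\theta .$$

Therefore $z\le K(\theta)$. □

**Lemma 2.** *For every $A\subseteq V$ there are weights $a_y\in[0,1]$, $y\in A$, such that*

$$u(x):=\sum_{y\in A}a_yh_y(x)\le1\quad\text{for all }x\in V,\qquad\text{and}\qquad f(A)\le9\sum_{y\in A}a_yf(y).$$

*Proof.* By Brouwer's theorem there is $a\in[0,1]^A$ with

$$a_x=\max\Bigl\{0,\;1-\sum_{y\in A\setminus\{x\}}a_yh_y(x)\Bigr\}\qquad(x\in A).$$

Then $u\ge1$ on $A$, and $u=1$ on the support of $a$. Extend $a$ by zero and let $Z=\sum_{s<\tau}a_{X_s}$, so that $\mathbb E_xZ=u(x)$. Restarting at the first visit to the support shows that $u\le1$ everywhere. Restarting at each time $s$ then gives

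$$\mathbb E_xZ^2\le2\,\mathbb E_x\sum_{s<\tau}a_{X_s}\sum_{s\le t<\tau}a_{X_t}\le2 .$$

Include each $y\in A$ in $B$ independently with probability $a_y/2$. For $x\in A$,

$$\mathbb E\,h_B(x)\ge\mathbb E_x\bigl[1-e^{-Z/2}\bigr]\ge\mathbb E_x\bigl[Z/2-Z^2/8\bigr]\ge\tfrac14 .$$

Apply Lemma 1, using $K(1/4)<18$ and $\mathbb Ef(B)\le\frac12\sum_ya_yf(y)$. □

**Lemma 3.** *Let $A,B\subseteq V$ and $0<\theta\le1$. If $\Pr[x\in R,\ R\cap B\ne\emptyset]\ge\theta f(x)$ for all $x\in A$, then*

$$f(A)\le\bigl(K(\theta/2)+18/\theta\bigr)f(B).$$

*Proof.* Let $A_1=\{x\in A:h_B(x)\ge\theta/2\}$ and $A_2=A\setminus A_1$. Lemma 1 gives $f(A_1)\le K(\theta/2)f(B)$.

Take $x\in A_2$. By restarting at $x$, the walk hits $x$ and then or later hits $B$ with probability at most $\theta f(x)/2$. So it hits $B$ and afterwards $x$ with probability at least $\theta f(x)/2$. Let $\lambda(b)$ be the probability that the walk hits $B$, first at $b$. Restarting at $b$ gives

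$$\sum_{b\in B}\lambda(b)h_x(b)\ge\tfrac\theta2f(x).$$

Multiply by the weights that Lemma 2 assigns to $A_2$ and sum over $x$. We obtain

$$\tfrac{\theta}{18}f(A_2)\le\sum_b\lambda(b)u(b)\le f(B).$$

Subadditivity finishes the proof. □

### 4.2 Admission Algorithm

We now use the uniform audience. Let $V_0\subseteq V$ be the users willing to act as seeds, and let $\mathrm{OPT}_k$ be the largest influence of at most $k$ of them. Define the *overlap* of $x$ with $C$ as $\Pr[R\cap C\ne\emptyset\mid x\in R]$.

> **Algorithm 1: Admission**
>
> 1. For each $x\in V_0$, find a price $p_x$ with $\sigma(\{x\})\le p_x\le(1+\varepsilon/2)\sigma(\{x\})$.
> 2. Start with $C=\emptyset$ and scan $V_0$ in decreasing order of price.
> 3. Estimate the overlap of the current node with $C$ within $\varepsilon/8$. Add the node to $C$ if the estimate is at most $3\varepsilon/8$.

Since $f(x)\ge1/n$, Chernoff bounds show that $O(n\varepsilon^{-2}\log n)$ fresh reverse walks per estimate make all estimates correct with probability at least $1-1/n$. Write $p(S)=\sum_{x\in S}p_x$.

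**Theorem 1.** *For every LT network and $0<\varepsilon\le1/2$, Algorithm 1 runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1-1/n$, its output has both of the following properties.*

*(a) Every $S\subseteq C$ satisfies $(1-\varepsilon)p(S)\le\sigma(S)\le p(S)$.*

*(b) For every $k\ge1$, the set $S_k$ of the first $\min\{k,|C|\}$ admitted nodes satisfies*

$$\sigma(S_k)\ge\Omega\Bigl(\frac{\varepsilon}{\log(1/\varepsilon)}\Bigr)\mathrm{OPT}_k .$$

*Proof.* Assume that all estimates are correct. At the time it is scanned, an admitted node has overlap at most $\varepsilon/2$, and a rejected node has overlap at least $\varepsilon/4$.

(a) For $x\in S$, consider the event that $R$ contains $x$ and no node admitted before $x$. These events are disjoint, and each implies $R\cap S\ne\emptyset$. Hence

$$\sigma(S)\ge(1-\varepsilon/2)\sum_{x\in S}\sigma(\{x\})\ge(1-\varepsilon)p(S).$$

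The upper bound follows from subadditivity.

(b) Let $A$ consist of the nodes scanned up to and including the $k$th admission, or let $A=V_0$ if $|C|<k$. Every node of $A$ has overlap at least $\varepsilon/4$ with $S_k$. Lemma 3 gives $\sigma(A)=O(\varepsilon^{-1}\log(1/\varepsilon))\,\sigma(S_k)$.

If $A\ne V_0$, then $|S_k|=k$, and no node of $V_0\setminus A$ is priced above any node of $S_k$. Any $k$ such nodes have influence at most $p(S_k)\le2\sigma(S_k)$. Thus $\mathrm{OPT}_k\le\sigma(A)+2\sigma(S_k)$ in either case. □

Part (a) bounds the squared error of [21] by $\varepsilon^2p(S)^2$ separately for each seed set. It therefore applies to any distribution of purchases from $C$.

## 5. NESTED PRICE LISTS

In this section every node remains on sale. A *nested price list* is a family $\mathcal L$ of nonempty *bundles* with costs $c(W)$. It contains all singletons, and any two bundles are disjoint or nested. Hence $|\mathcal L|\le2n-1$. A seed set is charged for its cheapest cover:

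$$\pi(S)=\min\Bigl\{\sum_{W\in\mathcal W}c(W):\ \mathcal W\subseteq\mathcal L,\ S\subseteq\bigcup_{W\in\mathcal W}W\Bigr\}.$$

An advertiser evaluates $\pi$ from the leaves upward, adding the charges within each bundle and capping the sum at the bundle's cost.

The idea is to group nodes whose reverse walks have nearly the same distribution after about $2^j$ steps. An entropy argument shows that a walk of that length meets few groups. Each seed is then covered at a scale where the walk has a fair chance of leaving the seed set for good.

### 5.1 Distances Between Reverse Walks

Let $L=\lceil\log_2(n+1)\rceil+1$ and $\delta=1/(96L^3)$. Give each time $s\ge0$ an independent *rank*, with $\Pr[\text{rank}\ge j]=2^{-j}$ for $j\ge0$. Let $\mathcal F_s$ be generated by $X_0,\dots,X_s$ and the ranks of the times before $s$.

Let $\zeta_j$ be the first time of rank at least $j$. Let $Q_j(x,\cdot)$ be the law of $X_{\zeta_j}$ for the chain started at $x$, ignoring $\tau$. Then

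$$Q_j=2^{-j}\bigl(I-(1-2^{-j})P\bigr)^{-1},\qquad Q_0=I,\qquad Q_{j+1}=Q_j\bigl(\tfrac12I+\tfrac12PQ_{j+1}\bigr).$$

Let $d_j(x,y)$ be the total variation distance between $Q_j(x,\cdot)$ and $Q_j(y,\cdot)$. The last identity shows that $d_{j+1}\le d_j$.

**Lemma 4.** *Consider a family of subsets of $V$ in which points of different members are at $d_j$-distance more than $2\delta$. From any starting state, the expected number of members visited during $[0,\zeta_j]$ is at most $1+L/(2\delta^2)$.*

*Proof.* Put $T_0=0$, and let $T_{k+1}$ be the first time $s>T_k$ with $d_j(X_s,X_{T_k})>\delta$. During $[T_k,T_{k+1})$ the walk visits at most one member.

Let $Z=X_{\zeta_j}$, and let $\mu_k$ be its conditional law at the stopping time $\min\{T_k,\zeta_j+1\}$. On the event $T_k\le\zeta_j$ we have $\mu_k=Q_j(X_{T_k},\cdot)$. Pinsker's inequality gives

$$\mathbb E\,\mathrm{KL}(\mu_{k+1}\,\|\,\mu_k)\ge2\delta^2\Pr[T_{k+1}\le\zeta_j].$$

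The left side is the expected entropy of $\mu_k$ minus that of $\mu_{k+1}$. Its sum over $k$ is at most $\ln(n+1)\le L$. So the expected number of indices $k\ge1$ with $T_k\le\zeta_j$ is at most $L/(2\delta^2)$. □

A *$j$-component* of a set is a connected component of the graph on that set which joins $x$ and $y$ whenever $d_j(x,y)\le2\delta$.

**Lemma 5.** *One can color $V$ in polynomial time with at most $L$ colors so that, for every $0\le j<L$, each $j$-component of each color has $d_j$-diameter at most $1/(8L)$.*

*Proof.* Start with the set $U$ of uncolored nodes, and process $j=0,\dots,L-1$ as follows. Choose an unprocessed point of $U$. Let $B_i$ be the set of unprocessed points of $U$ within $d_j$-distance $2\delta i$ of it. Take the least $i\ge0$ with

$$|B_{i+1}|\le\bigl(1+\tfrac1{2L}\bigr)|B_i| .$$

Then $i\le3L\ln n\le3L^2$. Keep $B_i$ as a processed cluster and remove $B_{i+1}\setminus B_i$ from $U$. Repeat until all remaining points are processed for this $j$.

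Each cluster has diameter at most $4\delta i\le1/(8L)$. Different clusters are more than $2\delta$ apart. Each value of $j$ removes at most a $1/(2L)$ fraction of $U$, so at least half of the original points survive all $L$ rounds. Give the survivors a new color and repeat. At most $1+\log_2n\le L$ colors are used. □

### 5.2 Bundling Algorithm

The distances $d_j$ ignore self-intersections. To account for them, put $\rho_j(x)=\Pr_x[\tau\le\zeta_j]$. This is nondecreasing in $j$, with $\rho_0(x)=0$ and

$$\rho_L(x)\ge(1-2^{-L})^{n+1}\ge\tfrac12 .$$

Assign each node a *lifetime* $\ell(x)\in\{0,\dots,L-1\}$ satisfying

$$\rho_{\ell(x)}(x)\le\tfrac18,\qquad\rho_{\ell(x)+1}(x)\ge\tfrac1{16}.\tag{3}$$

To do so, estimate each $\rho_j(x)$ within $1/32$ by simulation. Take the first $j$ for which the estimate of $\rho_{j+1}(x)$ exceeds $3/32$. With $O(\log n)$ walks per estimate, (3) holds for all nodes with probability at least $1-1/n$.

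> **Algorithm 2: Bundling**
>
> 1. Compute the distances $d_j$, the coloring of Lemma 5 and the lifetimes.
> 2. Split $V$ into at most $L^2$ *classes* according to color and lifetime.
> 3. For each class, with lifetime $\ell$, and each $0\le j\le\ell$, output the $j$-components of the class as the *level-$j$ bundles*.

The bundles are nested or disjoint because $d_{j+1}\le d_j$. The level-0 bundles are the singletons. Each level-$j$ bundle has $d_j$-diameter at most $1/(8L)$.

### 5.3 Theoretical Analysis

Assume (3), and fix an audience and a seed set $S$. Write $h=h_S$, and define

$$\kappa(x)=\mathbf 1_{\{x\in S\}}\bigl(1-Ph(x)\bigr)\ge0 .$$

**Lemma 6.** *We have $h\le Ph+\kappa$ and $\mathbb E\sum_{s<\tau}\kappa(X_s)\le f(S)$.*

*Proof.* The first inequality is an equality on $S$. Outside $S$, it follows by restarting at time 1.

For the second, consider the event that $s<\tau$, $X_s\in S$, and the walk restarted at time $s+1$ does not hit $S$. Its probability is $\mathbb E[\mathbf 1_{\{s<\tau\}}\kappa(X_s)]$. On this event, $s$ is the last visit to $S$ before $\tau$. These events are therefore disjoint, and each implies that the walk hits $S$. □

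We now construct a cover of $S$. Let $H_j=Q_jh$. For $x\in S$, take the least $j$ such that

$$j=\ell(x)\qquad\text{or}\qquad H_j(x)-H_{j+1}(x)>\tfrac1{2L},$$

and select the level-$j$ bundle containing $x$. Since $H_0(x)=1$, this choice gives $H_j(x)\ge1/2$. Let $\mathcal W_j$ be the family of selected level-$j$ bundles, and let $U_j$ be their union.

Both $H_j$ and $H_{j+1}$ are 1-Lipschitz for $d_j$, and lifetimes are constant on a bundle. Every $y\in U_j$ therefore satisfies

$$j\le\ell(y),\qquad H_j(y)\ge\tfrac38,\tag{4}$$

and

$$\ell(y)=j\qquad\text{or}\qquad H_j(y)-H_{j+1}(y)\ge\tfrac1{4L}.\tag{5}$$

**Lemma 7.** *For each $j$, $f(U_j)\le46^2f(S)$.*

*Proof.* Let $A=\{z\in V:h(z)\ge1/8\}$. For $y\in U_j$, (3) and (4) give

$$\tfrac38\le\mathbb E_yh(X_{\zeta_j})\le\tfrac18+\Pr\nolimits_y[X_{\zeta_j}\in A]\le\tfrac18+\rho_j(y)+h_A(y)\le\tfrac14+h_A(y).$$

Thus $h_A\ge1/8$ on $U_j$. Apply Lemma 1 first to $(U_j,A)$ and then to $(A,S)$, using $K(1/8)<46$. □

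**Lemma 8.** *For each $j$, $\sum_{W\in\mathcal W_j}f(W)=O(L^{10})f(S)$.*

*Proof.* The left side is the expected number of bundles of $\mathcal W_j$ that the walk hits. We group its visits to $U_j$ into *episodes*.

An episode begins at the first time $b<\tau$ with $X_b\in U_j$ that comes after all earlier episodes. It ends at the first time $\zeta'\ge b$ of rank at least $j+1$. The beginning times are stopping times for $(\mathcal F_s)$, and every visit to $U_j$ before $\tau$ lies in an episode. Let $N$ be the number of episodes.

*Step 1: there are few episodes.* Assign to an episode the charge

$$Y=\sum_{b\le s<\min\{\zeta',\tau\}}\kappa(X_s)+\mathbf 1_{\{\tau\le\zeta'\}} .$$

We claim that $\mathbb E[Y\mid\mathcal F_b]\ge1/(16L)$. Write $y=X_b$ and use the two cases of (5).

If $\ell(y)=j$, the restart property gives $\Pr[\tau\le\zeta'\mid\mathcal F_b]\ge\rho_{j+1}(y)\ge1/16$.

Otherwise, let $\zeta\le\zeta'$ be the first time from $b$ onward of rank at least $j$. Then

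$$\mathbb E\bigl[h(X_\zeta)-h(X_{\zeta'})\mid\mathcal F_b\bigr]=H_j(y)-H_{j+1}(y)\ge\tfrac1{4L}.$$

Since $0\le h\le1$, every trajectory satisfies

$$h(X_\zeta)-h(X_{\zeta'})\le h(X_{\zeta\wedge\tau})-h(X_{\zeta'\wedge\tau})+\mathbf 1_{\{\tau\le\zeta'\}} .$$

Condition on $\mathcal F_b$ and on all ranks. By Lemma 6, the process $h(X_s)+\sum_{b\le t<s}\kappa(X_t)$, $s\ge b$, is a submartingale. Apply optional stopping at the bounded times $\zeta\wedge\tau\le\zeta'\wedge\tau$. It bounds the expectation of $h(X_{\zeta\wedge\tau})-h(X_{\zeta'\wedge\tau})$ by that of the sum in $Y$. This proves the claim.

Episodes are disjoint in time. At most one of them has $\tau\le\zeta'$, and none exists unless the walk hits $U_j$. Summing the charges and using Lemmas 6 and 7 gives

$$\frac{\mathbb EN}{16L}\le f(S)+f(U_j)\le(1+46^2)f(S).\tag{6}$$

*Step 2: an episode meets few bundles.* Cut each episode after every time of rank at least $j$. Each cut ends the episode with probability $1/2$, so the expected total number of pieces is $2\,\mathbb EN$.

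A piece starts at a stopping time and runs until the next time of rank at least $j$. Within one class, different level-$j$ bundles are more than $2\delta$ apart in $d_j$. Apply Lemma 4 to each of the at most $L^2$ classes. Given its past, a piece meets in expectation at most

$$L^2\Bigl(1+\frac{L}{2\delta^2}\Bigr)=O(L^9)$$

level-$j$ bundles. Multiplying by $2\,\mathbb EN$ and using (6) proves the lemma. □

**Theorem 2.** *For every LT network, Algorithm 2 builds in polynomial time a family $\mathcal L$ of at most $2n-1$ nested bundles that has the following property with probability at least $1-1/n$. For every audience $\nu$, all costs with $\sigma_\nu(W)\le c(W)\le2\sigma_\nu(W)$, and every $S\subseteq V$,*

$$\sigma_\nu(S)\le\pi(S)\le O(\log^{11}n)\,\sigma_\nu(S).$$

*Proof.* The lower bound follows from monotonicity and subadditivity. The families $\mathcal W_0,\dots,\mathcal W_{L-1}$ together cover $S$, so summing Lemma 8 over $j$ gives the upper bound. The only random step is the choice of lifetimes, and condition (3) involves neither $\nu$ nor $S$. □

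For the uniform audience, suitable costs can be found by sampling in polynomial time, since $f(W)\ge1/n$. If only a candidate set $C$ is on sale, the provider publishes the nonempty sets $W\cap C$, each at its cheapest cost. This list has at most $2|C|-1$ entries and gives the same prices for subsets of $C$.

## 6. LOWER BOUNDS

All examples in this section use the uniform audience. In a nested list that never underprices, every bundle satisfies $c(W)\ge\pi(W)\ge\sigma(W)$.

### 6.1 Additive Prices

**Proposition 1.** *There are LT networks on which every rule $\pi(S)=\varphi(p(S))$, with $p\ge0$ and $\varphi$ nondecreasing, has distortion at least $\sqrt n$ on $V$.*

*Proof.* Take $k$ disjoint directed cycles of length $k$, with all weights 1. Let $S_1$ contain the cheapest node of each cycle, and let $S_2$ be the most expensive cycle. Then $p(S_1)\le p(S_2)$, whereas $\sigma(S_1)=k^2$ and $\sigma(S_2)=k$. □

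**Proposition 2.** *Fix $0<\varepsilon\le1/2$. There are LT networks on which any candidates and prices satisfying Theorem 1(a) have $\sigma(C)\le(4\varepsilon+o(1))\,\mathrm{OPT}_n$.*

*Proof.* Take the complete directed graph with weights $1/(2n)$ and $V_0=V$, so that $\mathrm{OPT}_n=n$. Each node has influence $\mathbb E|R|=2-o(1)$.

Let $x=|C|/n>0$. From outside $C$, the walk moves into $C$ with probability $x/2$ and to another node outside $C$ with probability at most $(1-x)/2$. Hence $f(C)\le2x/(1+x)$. Property (a) requires

$$(1-\varepsilon)(2-o(1))x\le\frac{2x}{1+x}.$$

So $x\le2\varepsilon+o(1)$, and $\sigma(C)\le2xn$. □

### 6.2 Nested Prices

**Theorem 3.** *There are acyclic LT networks on which every nested price list has distortion $\Omega(\log n/\log\log n)$.*

*Proof.* Take $D$ layers, each a copy of $\{0,1\}^D$, with $D$ large. The reverse walk moves to the next layer and resamples each bit independently with probability $1/D$. From the last layer it moves to $\partial$. Give each node of the first layer $D$ private followers with weight 1. Then $n=2D2^D$.

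We consider only sets of layer nodes, and intersect all bundles with the layers. Let $f_0$ be the hitting probability from a uniform node of the first layer, and put $\operatorname{vol}(W)=|W|2^{-D}$. The walk is uniform within every layer, so

$$f_0(W)/2\le f(W)\le f_0(W),\qquad\operatorname{vol}(W)\le Df_0(W).$$

Call two nodes *near* if their bit strings agree in at least $3D/4$ places. We claim that any set $W$ of nodes near a fixed node satisfies

$$\operatorname{vol}(W)\le65f_0(W).\tag{7}$$

By Hoeffding's inequality, the density $\mu_i$ of $W$ in layer $i$ is at most $e^{-D/8}$. The hypercontractive inequality [17] states that two $\lambda$-correlated uniform strings lie in sets of densities $\mu$ and $\mu'$ with probability at most $(\mu\mu')^{1/(1+\lambda)}$. For layers $s$ apart, $\lambda=(1-1/D)^s\le1-s/(2D)$, so the exponent is at least $\frac12+\frac{s}{8D}$. The walk therefore visits $W$ in both layers $i$ and $i+s$ with probability at most $e^{-s/32}(\mu_i+\mu_{i+s})/2$. Its number $M$ of visits to $W$ thus satisfies $\mathbb EM^2\le65\,\mathbb EM$. Since $\mathbb EM=\operatorname{vol}(W)$, Cauchy–Schwarz gives (7).

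Let $k=\lceil8\log_2D\rceil$. Choose a uniformly random set of $k$ coordinates and uniformly random values for them. Let $S$ contain all layer nodes with these values. Then $\operatorname{vol}(S)=D2^{-k}$. By stationarity, each step enters $S$ from outside with probability at most $2^{-k}k/D$. Hence

$$f_0(S)\le(k+1)2^{-k}.$$

Fix a layer node $v$. The bundles containing $v$ form a chain, with values of $f_0$ in $[2^{-D},1]$. Divide them into at most $D+1$ groups in which $f_0$ varies by at most a factor of 2. Let $W^*$ be the largest bundle of a group.

Given $v\in S$, a node that is not near $v$ lies in $S$ with probability at most $(3/4)^k$. By Markov's inequality, such nodes of $W^*\cap S$ have volume above $f_0(W^*)/2$ with probability at most $2D(3/4)^k$. Call $v\in S$ *good* if this happens for no group. A union bound shows that $v$ is good with conditional probability at least $1/2$. Some choice of $S$ therefore has at least half of its nodes good.

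By (7), any bundle $W$ containing a good node satisfies $\operatorname{vol}(W\cap S)\le66f_0(W)$. Every cover of $S$ consequently has $\sum_Wf_0(W)\ge\operatorname{vol}(S)/132$. The distortion is $\Omega(D/k)$, as required. □

### 6.3 Independent Cascade

**Proposition 3.** *There are IC networks with $n=t^3+t$ nodes on which the following hold.*

*(a) If additive prices have distortion at most $t/2$ on $C$, then $\sigma(C)\le2t$, although $\sigma(V)=n$.*

*(b) Every nested price list has distortion at least $t/2$.*

*Proof.* Join each of $t^3$ influencers to each of $t$ followers with propagation probability 1. A set of $s\ge1$ influencers has influence $s+t$.

(a) If $C$ contains $s\ge1$ influencers, then $s(t+1)\le\frac t2(s+t)$, so $s\le t$.

(b) Call a bundle small if it contains at most $t^2$ influencers. The maximal small bundles partition $V$, and at least $t$ of them contain influencers. Form $S$ by taking one influencer from each of $t$ such bundles. Then $\sigma(S)=2t$. A cover of $S$ either uses a bundle with more than $t^2$ influencers, or uses at least $t$ small bundles costing more than $t$ each. In both cases it costs more than $t^2$. □

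## 7. CONCLUSION

Under the Linear Threshold model, a short price list can reflect the influence of every seed set. Additive prices achieve accuracy $1-\varepsilon$ on a candidate set that retains an $\Omega(\varepsilon/\log(1/\varepsilon))$ fraction of the optimal influence for every number of seeds. Nested bundles achieve polylogarithmic distortion on the whole network, for all audiences at once. Independent Cascade admits neither guarantee in general.

The results are worst-case theorems, and we have not evaluated the algorithms experimentally. The exponent 11 is not optimized, and the best possible distortion of nested prices remains open between $\Omega(\log n/\log\log n)$ and $O(\log^{11}n)$.
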